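\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\Ltwo}[1]{\lVert#1\rVert_{L^2}}
\newcommand{\spl}[1]{\lvert#1\rvert_{\mathrm{sp}}}
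\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\renewcommand{\d}{\mathrm d}
\newcommand{\e}{\mathrm e}

\title{Subpolynomial-Query Log-Concave Sampling from the Barycenter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider sampling from a log-concave density $\pi\propto\e^{-V}$ on $\R^d$ without strong convexity, a log-Sobolev inequality, or a warm start. The algorithm is told the barycenter of $\pi$ and a bound $\Cov(\pi)\preceq\Lambda I_d$. If $\nabla V$ is $\beta$-Lipschitz, we show that total-variation error $\varepsilon$ can be reached with $C_\nu\kappa(d+\kappa+\varepsilon^{-1})^\nu$ gradient queries, where $\kappa=\beta\Lambda$ and $\nu>0$ is arbitrary. In particular, every isotropic log-concave distribution with an $O(1)$-smooth potential can be sampled from a cold start with $d^{o(1)}$ queries. The bound follows from a reduction that needs no smoothness: any log-concave distribution with known barycenter can be sampled by drawing from $d^{o(1)}$ of its Gaussian tilts, each strongly log-concave with parameter at least $d^{-o(1)}/\Lambda$. The main step is a correction to the probability flow of $\pi$ that makes it a strict contraction on all of $\R^d$ and is negligible on typical samples. We also allow an approximate barycenter, and we show that sampling is equivalent, up to subpolynomial factors, to producing the barycenter with Gaussian noise.
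\end{abstract}

\section{Introduction}\label{sec:intro}

Log-concave densities $\pi\propto\e^{-V}$ on $\R^d$ are the standard class on which the cost of sampling is measured. For the well-conditioned members of this class, the role of the dimension is now largely understood. OpenAI~\cite{openai} proved that $d^{o(1)}$ gradient queries suffice when $I_d\preceq\nabla^2V\preceq2I_d$, and polylogarithmically many do not~\cite{zhou,zou}. Most log-concave densities, however, are not strongly log-concave. Their potentials may be flat on large regions, and their tails may be only exponential. The natural measure of their size is the covariance matrix.

Functional inequalities are the usual substitute for strong convexity~\cite{vempala,chewi,ccsw}. Guo, Yuan, He, Liang, Tao and Chen~\cite{guo} extended the subpolynomial bound to targets satisfying a log-Sobolev inequality (LSI). Under a Poincar\'e inequality (PI), their bound is multiplied by the R\'enyi divergence of the initial law. It becomes $d^{1+o(1)}$ when a global minimizer is supplied, and they ask for better initializations. This is exactly the case that matters for general log-concave densities. By the resolution of the Kannan--Lov\'asz--Simonovits conjecture (see~\cite{bkl,bk}), their Poincar\'e constant is controlled by the covariance, whereas LSI may fail altogether. So every smooth isotropic log-concave density can be sampled with $d^{o(1)}$ queries \emph{from a warm start}. From a cold start, the best bound we can extract from earlier work is $d^{1/2+o(1)}$ (Appendix~\ref{app:related}). This leaves the following question: \emph{can every smooth isotropic log-concave distribution be sampled with subpolynomially many queries, with the cost of initialization included?}

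We show that it can. The useful piece of information turns out to be the barycenter. We do not use it to build an initial law of small divergence. We use it at every step, as an anchor that turns a merely nonexpansive Markov chain into a contractive one while leaving its stationary law almost unchanged.

\paragraph{Contributions.}
Let $\pi$ be log-concave with barycenter $m$ and $\Cov(\pi)\preceq\Lambda I_d$, and let a point $x_0$ with $\norm{x_0-m}\le R\sqrt\Lambda$ be supplied. For isotropic targets, $x_0=0$, $R=0$ and $\Lambda=1$. The following hold for each $\nu>0$, with total-variation error $\varepsilon$.
\begin{itemize}[leftmargin=*,itemsep=0.2em]
\item Sampling $\pi$ reduces to $C_\nu(d+R+\varepsilon^{-1})^\nu+8R$ draws from densities proportional to $\pi(x)\e^{-\norm{x-y}^2/(2\tau)}$, with $\tau\le C_\nu\Lambda(d+R+\varepsilon^{-1})^\nu$ (Theorem~\ref{thm:reduction}). This reduces log-concave sampling to strongly log-concave sampling, at essentially the scale of the covariance and with no regularity assumption.
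\item If $\nabla V$ is $\beta$-Lipschitz and $\kappa=\beta\Lambda$, then
\[
 C_\nu\kappa(1+R)(d+\kappa+R+\varepsilon^{-1})^\nu
\]
gradient queries suffice on every execution (Theorem~\ref{thm:gradient}). For $R=0$ this has the form of the LSI bound of~\cite{guo}, with the covariance in place of the inverse LSI constant.
\item Draws from a Gaussian centered at $m$ can replace $x_0$. Conversely, a single sample of $\pi$ can be converted into many such draws (Theorem~\ref{thm:equivalence}).
\end{itemize}

\paragraph{Technical overview.}
We work with noisy observations $Y=X+G$ of $X\sim\pi$, where the Gaussian noise is larger than the spread of $\pi$ by a small power of the dimension. Let $\Phi$ remove a little of this noise by following the probability flow. Applying $\Phi$ and adding fresh noise preserves the law of $Y$. By log-concavity $\Phi$ is nonexpansive. It need not be a strict contraction, because in an exponential tail it acts like a translation.

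We introduce a second map $B$, which extrapolates the posterior means along the flow to infinite noise. It has two complementary properties. On a typical observation, $B$ returns the barycenter, with an error smaller than any prescribed power of the dimension. On the other hand, if $\Phi$ fails to bring two points closer, then $B$ reproduces their difference. Hence
\[
 \Psi=\Phi-\rho\,(B-m),\qquad \rho=d^{-o(1)},
\]
is almost equal to $\Phi$ on typical observations, yet it contracts \emph{every} pair of points by the factor $1-\rho/4$. The chain driven by $\Psi$ therefore forgets a cold start in $d^{o(1)}$ steps.

The map $\Psi$ is built from posterior means, which we cannot compute accurately. Following~\cite{openai}, we produce them with added Gaussian noise and count that noise as part of the chain. Our posteriors are far from the near-quadratic ones of~\cite{openai}, so we give a construction that uses only samples.

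\section{Background and main results}\label{sec:main}

\paragraph{Assumption on the target distribution.}
Throughout, $d\ge2$ and $\pi\propto\e^{-V}$ is a probability density with $V\colon\R^d\to\R\cup\{+\infty\}$ convex. Its barycenter is $m=\E_\pi X$, and a number $\Lambda$ with $\Cov(\pi)\preceq\Lambda I_d$ is known. Smoothness is assumed only in Theorem~\ref{thm:gradient}.

\paragraph{Notations and definitions.}
We write $\TV$ for total variation, $W_2$ and $W_\infty$ for the Wasserstein distances, and $\Ltwo X=(\E\norm X^2)^{1/2}$. The letter $G$ denotes a fresh standard Gaussian vector. For a kernel $Q$, the law after $j$ steps is $Q^j(y)$ from a point $y$ and $\xi Q^j$ from a law $\xi$. Couplings of kernels are chosen measurably. The constant $C$ may depend on $\nu$ and on fixed approximation orders, but on nothing else.

\subsection{The proximal sampler}
A call to the \emph{restricted Gaussian oracle} (RGO) with center $y$ and step size $\tau$ returns an independent draw from
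\[
 q_y^\tau(x)\propto\pi(x)\,\e^{-\norm{x-y}^2/(2\tau)},
\]
which is $\tau^{-1}$-strongly log-concave. The proximal sampler~\cite{lst} moves from $x$ to a draw from $q^\tau_{x+\sqrt\tau G}$. Its kernel $P_\tau$ is reversible with respect to $\pi$.

\subsection{Functional inequalities}
Let $\CP(\mu)$ be the least constant such that $\Var_\mu f\le\CP(\mu)\,\E_\mu\norm{\nabla f}^2$ for all smooth $f$. We rely on the following results.

\begin{proposition}[Known results]\label{prop:known}\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item \textup{\cite{klartag}} Every log-concave density $\mu$ on $\R^d$ satisfies $\CP(\mu)\le C\log d\,\norm{\Cov(\mu)}_\op$.
\item \textup{\cite[Thm.~4]{ccsw}} $\chi^2(\xi P_\tau^j\Vert\pi)\le(1+\tau/\CP(\pi))^{-2j}\chi^2(\xi\Vert\pi)$.
\item \textup{\cite{huangtropp}} For a smooth symmetric-matrix-valued function $F$ and an integer $q\ge1$,
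\[
 \bigl(\E_\mu\tr(F-\E_\mu F)^{2q}\bigr)^{1/(2q)}
 \le Cq\sqrt{\CP(\mu)}\,\Bigl(\E_\mu\tr\bigl(\textstyle\sum_i(\partial_iF)^2\bigr)^q\Bigr)^{1/(2q)}.
\]
\item \textup{\cite[Thm.~3]{guo}} Let $W\in C^2(\R^d)$ have a $\beta'$-Lipschitz gradient, and let $\mu\propto\e^{-W}$ satisfy LSI with constant $\alpha'$, as it does when $W$ is $\alpha'$-strongly convex. Put $\kappa'=\beta'/\alpha'$. Given any point $x$ and $\varepsilon'\in(0,1/4)$, one can sample $\mu$ within TV distance $\varepsilon'$ using at most $C_\nu\kappa'(d+\kappa'+1/\varepsilon'+\norm{\nabla W(x)}^2/\beta')^\nu$ gradient queries.
\end{enumerate}
\end{proposition}
The logarithm in (a) is harmless here, so we do not need its recent removal.

\subsection{Sampling guarantees}
Both theorems below concern Algorithm~\ref{alg:main}. Its inputs are $\Lambda$, an accuracy $0<\varepsilon<1/4$, and a point $x_0$ and number $R\ge0$ with $\norm{x_0-m}\le R\sqrt\Lambda$.

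\begin{theorem}[Reduction to strongly log-concave sampling]\label{thm:reduction}
For each $\nu>0$ there is $C_\nu<\infty$ such that, for every log-concave $\pi$, the output law $\widehat\pi$ satisfies $\TV(\widehat\pi,\pi)\le\varepsilon$. The algorithm accesses $\pi$ only through at most
\[
 C_\nu(d+R+\varepsilon^{-1})^\nu+8R
\]
RGO calls, each with step size at most $C_\nu\Lambda(d+R+\varepsilon^{-1})^\nu$.
\end{theorem}

\begin{theorem}[Cold-start sampling with gradients]\label{thm:gradient}
Suppose also that $V\in C^2(\R^d)$ and $\nabla^2V\preceq\beta I_d$ for a known $\beta$, and set $\kappa=\beta\Lambda$. For each $\nu>0$ there is $C_\nu<\infty$ such that a sample within TV distance $\varepsilon$ of $\pi$ can be produced with at most
\[
 C_\nu\kappa(1+R)(d+\kappa+R+\varepsilon^{-1})^\nu
\]
gradient queries on every execution.
\end{theorem}

\paragraph{Interpretation.}
The Cram\'er--Rao inequality gives $\kappa\ge1$. If $\pi$ satisfies LSI or PI with constant $\alpha$ in the convention of~\cite{guo}, one may take $\Lambda=1/\alpha$, so our $\kappa$ is never worse than theirs. The barycenter is known whenever the target is in isotropic position or has a known center of symmetry. The class with $R=0$ and $\kappa\le2$ is already large: it contains the convolution of \emph{any} isotropic log-concave law with $\N(0,I_d)$, and many of these satisfy no LSI. It also contains the centered hard instances of~\cite{zhou,zou}. The factor $d^\nu$ in Theorem~\ref{thm:gradient} therefore cannot be replaced by a power of $\log d$.

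\section{A contractive observation chain and its implementation}\label{sec:chain}

We first normalize the target and record the regularity of its probability flow. We then define the corrected chain, implement it with RGO calls, and collect the errors. Hats denote implemented objects.

\subsection{Normalization and parameters}\label{sec:normalization}
We may assume $\nu\le1$. Let $n$ be an integer with $n\ge\max\{d,R,\varepsilon^{-1},n_*(\nu)\}$, and set
\begin{equation}\label{eq:parameters}
 \delta=\rho=n^{-\nu/2},\qquad K=\ceil{12/\nu},\qquad \eta=\rho^{1/(2K)},\qquad \ell=2K^2+2K,\qquad b=\eta^{1/8}.
\end{equation}
The integers $K$ and $\ell$ depend only on $\nu$, and the other parameters are fixed negative powers of $n$. They satisfy
\begin{equation}\label{eq:margins}
 \rho=\eta^{2K},\qquad \delta^K\le n^{-6},\qquad \eta^\ell=\rho\delta^K\le\rho n^{-6}.
\end{equation}
The proofs use finitely many inequalities of the form $C(\log n)^Cn^{-a}\le1$, with $a>0$ depending only on $\nu$. The threshold $n_*(\nu)$ is chosen so that all of them hold.

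After the change of variables $x\mapsto\delta(x-x_0)/\sqrt\Lambda$, we have
\[
 x_0=0,\qquad \norm m\le\delta R\le R,\qquad \Cov(\pi)\preceq\delta^2I_d,\qquad \CP(\pi)\le1,
\]
the last by Proposition~\ref{prop:known}(a). We use these coordinates from now on. For $\theta\in\R^d$ and $\lambda>0$, put
\[
 \pi_{\theta,\lambda}(x)\propto\pi(x)\,\e^{\ip\theta x-\lambda\norm x^2/2},\qquad M(\theta,\lambda)=\E_{\pi_{\theta,\lambda}}X.
\]
We only draw from $\pi_{\theta,\lambda}$ with $\lambda\ge1$. In the original coordinates, such a draw is one RGO call with step size at most $\Lambda n^\nu$. The next lemma is standard (Appendix~\ref{app:tilts}).

\begin{lemma}[Gaussian tilts]\label{lem:tilts}
Let $\lambda\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=1pt]
\item $\nabla_\theta M(\theta,\lambda)=\Cov(\pi_{\theta,\lambda})$ lies between $0$ and $\lambda^{-1}I_d$.
\item $W_\infty(\pi_{\theta,\lambda},\pi_{\theta',\lambda})\le\norm{\theta-\theta'}/\lambda$ and $\TV(\pi_{\theta,\lambda},\pi_{\theta',\lambda})\le\norm{\theta-\theta'}/2$.
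\item If $X\sim\pi_{\theta,\lambda}$, then a draw from $\pi_{\theta+X+G,\lambda+1}$ has law $\pi_{\theta,\lambda}$.
\end{enumerate}
\end{lemma}

\subsection{The probability flow}
Let $\mu$ be a log-concave density and $X\sim\mu$. For $s>0$, let $p_s$ be the density of $Z_s=G+sX$, and let $v_s(z)=\E[X\mid Z_s=z]$. The field $v_s$ is smooth and $s^{-1}$-Lipschitz, and $\partial_sp_s+\operatorname{div}(p_sv_s)=0$. Hence a solution of
\begin{equation}\label{eq:flow}
 \dot z(s)=v_s(z(s))
\end{equation}
that has law $p_s$ at one positive time has law $p_s$ at every positive time. We call this random curve the \emph{probability flow} of $\mu$.

\begin{proposition}[Regularity of the flow]\label{prop:flow}
Fix $\gamma>0$. Let $\mu$ be log-concave with $\Cov(\mu)\preceq I_d$, and let $n\ge d$. The probability flow extends to a smooth curve $[0,n^{-\gamma}]\to L^2$ with $z(0)\sim\N(0,I_d)$ and $\dot z(0)=\E_\mu X$. For each $k\ge2$,
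\[
 \sup_{0\le s\le n^{-\gamma}}\Ltwo{z^{(k)}(s)}\le C_{k,\gamma}\,n^2.
\]
\end{proposition}
What matters is that the power of $n$ does not grow with $k$. The proof, in Appendix~\ref{app:flow}, extends the derivative estimates of~\cite{openai} from near-quadratic potentials to all log-concave laws.

\subsection{The corrected observation step}\label{sec:step}
For $r\ge1$, let $\Pi_r=\pi*\N(0,r^{-2}I_d)$ and $g_r(y)=y-M(r^2y,r^2)$. If $z$ is the probability flow of $\pi$, then $y(r)=z(r)/r$ has law $\Pi_r$, and
\begin{equation}\label{eq:yflow}
 \dot z(r)=M(r^2y(r),r^2),\qquad \dot y(r)=-g_r(y(r))/r.
\end{equation}
By Lemma~\ref{lem:tilts}(i), $\nabla g_r$ is symmetric and lies between $0$ and $I_d$. Thus $g_r$ is $1$-Lipschitz and
\begin{equation}\label{eq:cocoercive}
 \ip{y-y'}{g_r(y)-g_r(y')}\ge\norm{g_r(y)-g_r(y')}^2.
\end{equation}

We discretize the equation for $y$ on $[1,1+\eta]$ by Gauss--Legendre collocation. Let $t_1,\dots,t_\ell\in(0,1)$ be the Gauss nodes and $L_1,\dots,L_\ell$ their Lagrange polynomials. Put $a_{ji}=\int_0^{t_j}L_i$, $\omega_j=\int_0^1L_j$ and $r_j=1+\eta t_j$. The weights $\omega_j$ are positive, and the quadrature rule is exact up to degree $2\ell-1$. For $y\in\R^d$, the system
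\begin{equation}\label{eq:stages}
 y_j=y-\eta\sum_{i=1}^\ell a_{ji}\,\frac{g_{r_i}(y_i)}{r_i},\qquad j=1,\dots,\ell,
\end{equation}
has a unique solution, since its right side is a $C\eta$-contraction. Write $u_j(y)=M(r_j^2y_j,r_j^2)=y_j-g_{r_j}(y_j)$, and define
\begin{equation}\label{eq:maps}
 \Phi(y)=y-\eta\sum_{j=1}^\ell\omega_j\frac{g_{r_j}(y_j)}{r_j},\qquad
 B(y)=\sum_{j=1}^Kw_ju_j(y),\qquad
 w_j=\prod_{i\le K,\ i\ne j}\frac{r_i}{r_i-r_j}.
\end{equation}
The $w_j$ are the weights of polynomial extrapolation from $r_1,\dots,r_K$ to $r=0$. They satisfy $\sum_jw_j=1$ and $|w_j|\le C\eta^{1-K}$. Given an \emph{anchor} $c\in\R^d$, the corrected map and its Markov kernel are
\[
 \Psi_c(y)=\Phi(y)-\rho\,(B(y)-c),\qquad Q_c(y)=\N(\Psi_c(y),hI_d),\qquad h=1-(1+\eta)^{-2}\ge\eta.
\]

\begin{proposition}[Global contraction]\label{prop:contraction}
For all $c,y,y'\in\R^d$,
\[
 \norm{\Psi_c(y)-\Psi_c(y')}\le(1-\rho/4)\norm{y-y'}.
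\]
\end{proposition}
\begin{proof}
Write $\Delta=y-y'$, $\Delta_j=y_j-y_j'$ and $E_j=g_{r_j}(y_j)-g_{r_j}(y_j')$. Let $\Delta_\Phi$ and $\Delta_B$ be the corresponding differences of $\Phi$ and $B$. The polynomial
\[
 \mathsf p(t)=\Delta-\eta\sum_i\Bigl(\int_0^tL_i\Bigr)\frac{E_i}{r_i}
\]
has degree at most $\ell$, with $\mathsf p(0)=\Delta$, $\mathsf p(1)=\Delta_\Phi$, $\mathsf p(t_j)=\Delta_j$ and $\mathsf p'(t_j)=-\eta E_j/r_j$. The Gauss rule integrates $\ip{\mathsf p}{\mathsf p'}$ exactly, so \eqref{eq:cocoercive} gives
\[
 \norm\Delta^2-\norm{\Delta_\Phi}^2=2\eta\sum_j\frac{\omega_j}{r_j}\ip{\Delta_j}{E_j}\ge\frac\eta C\sum_j\norm{E_j}^2.
\]
Since the $w_j$ sum to one, $\Delta_B-\Delta_\Phi=\sum_{j\le K}w_j(\Delta_j-\Delta_\Phi-E_j)$. Moreover, $\norm{\Delta_j-\Delta_\Phi}\le C\eta\sum_i\norm{E_i}$. Therefore
\begin{equation}\label{eq:dichotomy}
 \norm{\Delta_B-\Delta_\Phi}^2\le C\eta^{2-2K}\sum_j\norm{E_j}^2
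 \le C\eta^{1-2K}\bigl(\norm\Delta^2-\norm{\Delta_\Phi}^2\bigr)
 \le\rho^{-1}\bigl(\norm\Delta^2-\norm{\Delta_\Phi}^2\bigr).
\end{equation}
Now $\Psi_c(y)-\Psi_c(y')=(1-\rho)\Delta_\Phi-\rho(\Delta_B-\Delta_\Phi)$. By \eqref{eq:dichotomy} and Cauchy--Schwarz, its norm is at most
\[
 (1-\rho)\norm{\Delta_\Phi}+\sqrt\rho\,\bigl(\norm\Delta^2-\norm{\Delta_\Phi}^2\bigr)^{1/2}
 \le\sqrt{(1-\rho)^2+\rho}\;\norm\Delta.
\]
For $\rho\le1/2$, the last square root is at most $1-\rho/4$.
\end{proof}

The correction costs almost nothing at stationarity, because there $B$ is almost constant.

\begin{proposition}[Consistency]\label{prop:consistency}
If $Y\sim\Pi_1$, then $\Ltwo{B(Y)-m}\le Cn^{-4}$. Moreover, $W_2(\Pi_1Q_m,\Pi_1)\le C\rho n^{-4}$.
\end{proposition}
\begin{proof}
Let $z$ be the probability flow of $\pi$ with $z(1)=Y$. Apply Proposition~\ref{prop:flow} to the law of $X/\delta$, with $s=\delta r$ and $\gamma=\nu/4$. It gives $\dot z(0)=m$ and $\Ltwo{z^{(k)}(r)}\le C\delta^kn^2$ for $0\le r\le2$ and fixed $k\ge2$. Also, $z(r)-rm$ and $\dot z(r)-m$ have $L^2$ norm at most $C\sqrt d$. Since $y(r)-m=(z(r)-rm)/r$, we get $\Ltwo{y^{(\ell+1)}(r)}\le Cn^2$ on $[1,2]$.

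The Lagrange remainder bound holds for $L^2$-valued curves, as one sees by pairing with a unit vector of $L^2$. Interpolate $\dot y$ at $r_1,\dots,r_\ell$ and integrate. This shows that the exact values $y(r_j)$ and $y(1+\eta)$ satisfy \eqref{eq:stages} and the formula for $\Phi$ up to $L^2$ errors $C\eta^\ell n^2\le C\rho n^{-4}$. Since \eqref{eq:stages} is a $C\eta$-contraction,
\begin{equation}\label{eq:stage-error}
 \max_j\Ltwo{y_j-y(r_j)}+\Ltwo{\Phi(Y)-y(1+\eta)}\le C\rho n^{-4}.
\end{equation}
By \eqref{eq:yflow} and Lemma~\ref{lem:tilts}(i), also $\Ltwo{u_j(Y)-\dot z(r_j)}\le C\rho n^{-4}$. The remainder bound for extrapolation gives
\[
 \Bigl\lVert\sum_{j\le K}w_j\dot z(r_j)-\dot z(0)\Bigr\rVert_{L^2}
 \le\frac{r_1\cdots r_K}{K!}\sup_{0\le r\le2}\Ltwo{z^{(K+1)}(r)}\le C\delta^Kn^2\le Cn^{-4}.
\]
As $\rho|w_j|\le C$, the first claim follows. Combined with \eqref{eq:stage-error}, it gives $\Ltwo{\Psi_m(Y)-y(1+\eta)}\le C\rho n^{-4}$. Finally, $y(1+\eta)+\sqrt h\,G$ has law $\Pi_1$.
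\end{proof}

\subsection{Implementing one observation step}\label{sec:implementation}
To draw from $Q_c(y)$ we do not need $\Psi_c(y)$ itself, only a Gaussian centered there.

\begin{definition}[Sources]
A \emph{source} for $v\in\R^d$ with variance $\varsigma$ and error $e$ is a procedure whose calls return independent vectors with a common law within $W_2$ distance $e$ of $\N(v,\varsigma I_d)$. The variance is known to the algorithm, but $v$ need not be.
\end{definition}
A known vector is a source with zero variance and error. Adding Gaussian noise raises the variance to any larger value without increasing the error. From sources for vectors $v_i$ we obtain a source for $\sum a_iv_i$, with variance $\sum a_i^2\varsigma_i$ and error $\sum|a_i|e_i$.

An \emph{operation} is an RGO call, a Gaussian draw, a call to an input source, or a linear combination of at most $C$ stored vectors with coefficients of size at most $Cn$. Put $\sigma^2=2b^{-6}$.

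\begin{proposition}[Noisy means from samples]\label{prop:mean}
Fix an integer $k\ge0$, and let $n$ exceed a threshold depending on $k$ and $\nu$. Given $\lambda\ge1$ and a source for $\theta$ with variance at most $2^{-k}$ and error $e$, there is a source for $M(\theta,\lambda)$ with variance $\sigma^2$ and error $C(e+b^kn^2)$. Each call takes at most $C(\log n)^C$ operations.
\end{proposition}

Solving \eqref{eq:stages} by a fixed number of iterations then gives the following. Both results are proved in Appendix~\ref{app:means}.

\begin{proposition}[Noisy collocation]\label{prop:step}
There are known scalars $\bar\alpha_j$ with $|\bar\alpha_j|\le C\eta$ such that
\begin{equation}\label{eq:affine}
 \Psi_c(y)=y+\sum_{j=1}^\ell\bar\alpha_j\,(u_j(y)-y)-\rho\,(y-c).
\end{equation}
For known $y$, each $u_j(y)$ has a source with variance $\sigma^2$ and error $C\rho n^{-6}(\norm{y-m}+n^2)$. Each call takes at most $C(\log n)^C$ operations.
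\end{proposition}

Substituting these sources into \eqref{eq:affine} gives a source for $\Psi_c(y)$ with variance $\sigma^2\sum_j\bar\alpha_j^2\le C\eta^{5/4}\le h/2$. We raise its variance to $h$ and call the resulting kernel $\widehat Q_c$. Thus
\begin{equation}\label{eq:row}
 W_2(\widehat Q_c(y),Q_c(y))\le C\rho n^{-6}(\norm{y-m}+n^2).
\end{equation}

\paragraph{The outer algorithm.}
Algorithm~\ref{alg:main} runs $\widehat Q_c$ with the supplied point as anchor, and then draws a position given the last observation. It ends with ordinary proximal steps, which are needed only when the anchor differs from the barycenter.

\begin{algorithm}[ht]
\caption{Sampling from the barycenter}\label{alg:main}
\small
\begin{algorithmic}[1]
\Require RGO for the normalized target; parameters \eqref{eq:parameters}; $N=\ceil{24\rho^{-1}\log n}$; $J=\ceil{4R+30\log n}$.
\Statex \textbf{Corrected observation updates}
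\State $c\gets0$ and $Y\gets0$.
\For{$i=1,\dots,N$}
 \State For $j=1,\dots,\ell$, draw $\widehat u_j$ from the source for $u_j(Y)$.
 \State $Y\gets Y+\sum_j\bar\alpha_j(\widehat u_j-Y)-\rho(Y-c)+\bigl(h-\sigma^2\sum_j\bar\alpha_j^2\bigr)^{1/2}G$.
\EndFor
\Statex \textbf{Recover a position}
\State Draw $X\sim\pi_{Y,1}$.\label{line:decode}
\Statex \textbf{Remove the error of the anchor}
\For{$i=1,\dots,2J$}
 \State Replace $X$ by a draw from $\pi_{X+G,1}$.
\EndFor
\State \Return $x_0+\delta^{-1}\sqrt\Lambda\,X$, where $x_0$ is the supplied point in the original coordinates.
\end{algorithmic}
\end{algorithm}

\paragraph{Query accounting.}
All loop lengths are fixed in advance. Up to and including line~\ref{line:decode}, the algorithm performs at most $C\rho^{-1}(\log n)^C\le Cn^\nu$ operations. The last loop makes $2J\le8R+C\log n$ RGO calls.

\subsection{Accumulation of approximation errors}

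\begin{proposition}[Convergence of the corrected chain]\label{prop:transfer}
For $y,c\in\R^d$, put $S=\norm{y-m}+\norm{c-m}$. Then
\begin{align}
 W_2(\widehat Q_c^N(y),Q_c^N(y))+W_2(Q_m^N(y),\Pi_1)&\le Cn^{-6}(S+n^2),\label{eq:transfer}\\
 W_\infty(Q_c^N(y),Q_m^N(y))&\le4\norm{c-m}.\label{eq:anchor}
\end{align}
\end{proposition}
\begin{proof}
Run the chains $Q_c$ and $Q_m$ from $y$ with the same Gaussians. By Proposition~\ref{prop:contraction}, each step multiplies their distance by at most $1-\rho/4$ and adds at most $\rho\norm{c-m}$. This proves \eqref{eq:anchor}, for any number of steps.

The same coupling shows that every $Q_c$ contracts $W_2$ by the factor $1-\rho/4$. With Proposition~\ref{prop:consistency}, we get
\[
 W_2(Q_m^j(y),\Pi_1)\le(1-\rho/4)^j\bigl(\norm{y-m}+2\sqrt d\bigr)+Cn^{-4}.
\]
Since $(1-\rho/4)^N\le n^{-6}$, this bounds the second term of \eqref{eq:transfer}. The two estimates also show that $Y_j\sim Q_c^j(y)$ satisfies $\Ltwo{Y_j-m}\le C(S+n)$ for all $j$.

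Let $e_j=W_2(\widehat Q_c^j(y),Q_c^j(y))$. The implemented chain then has $\Ltwo{\widehat Y_j-m}\le e_j+C(S+n)$, so \eqref{eq:row} gives
\[
 e_{j+1}\le(1-\rho/4)e_j+C\rho n^{-6}(e_j+S+n^2)\le(1-\rho/8)e_j+C\rho n^{-6}(S+n^2).
\]
Iterating from $e_0=0$ bounds the first term.
\end{proof}

\section{Sampling from an approximate barycenter}\label{sec:approx}
When $c=m$, Proposition~\ref{prop:transfer} already gives an accurate observation. Otherwise, \eqref{eq:anchor} shows that the anchor displaces the chain by a bounded amount that does not depend on the dimension. Under PI, the proximal sampler removes such a displacement in a proportional number of steps.

\begin{lemma}[Removing a bounded displacement]\label{lem:shift}
Suppose $\CP(\pi)\le1$. If $W_\infty(\xi,\xi')\le J$ for an integer $J\ge1$, then
\[
 \TV(\xi P_1^{2J},\pi)\le\TV(\xi',\pi)+(\sqrt\e/2)^J.
\]
\end{lemma}
The proof is in Appendix~\ref{app:shift}.

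\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Take the least admissible $n$, so that $n\le C(d+R+\varepsilon^{-1})$. Apply Proposition~\ref{prop:transfer} with $y=c=0$, for which $S\le2n$. Let $\widehat\xi$, $\xi$ and $\xi'$ be the laws of a draw from $\pi_{Y,1}$ when $Y$ has law $\widehat Q_0^N(0)$, $Q_0^N(0)$ and $Q_m^N(0)$, respectively. If $Y\sim\Pi_1$, this draw has law $\pi$. Lemma~\ref{lem:tilts}(ii) therefore gives
\[
 \TV(\widehat\xi,\xi)\le Cn^{-4},\qquad W_\infty(\xi,\xi')\le4R\le J,\qquad \TV(\xi',\pi)\le Cn^{-4}.
\]
Since $(\sqrt\e/2)^J\le n^{-5}$, Lemma~\ref{lem:shift} yields
\begin{equation}\label{eq:final}
 \TV(\widehat\xi P_1^{2J},\pi)\le Cn^{-4}\le n^{-1}\le\varepsilon.
\end{equation}
There are at most $Cn^\nu+8R$ RGO calls, each with step size at most $\Lambda n^\nu$ in the original coordinates.
\end{proof}

In the setting of Theorem~\ref{thm:gradient}, each RGO target is strongly log-concave with condition number at most $1+\kappa n^\nu$. We approach its mode by gradient descent and then sample it using Proposition~\ref{prop:known}(d). Appendix~\ref{app:gradient} carries this out with a deterministic query bound.

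\section{Initialization by a noisy barycenter}\label{sec:equivalence}
The anchor enters each step with the small coefficient $\rho$, so it can tolerate a large amount of Gaussian noise. In this weaker form, knowledge of the barycenter is also necessary, because anyone who can sample $\pi$ can produce it.

\begin{theorem}[Sampling is equivalent to noisy centering]\label{thm:equivalence}
Fix $0<\nu\le1$ and $0<\varepsilon<1/4$. Put $n=\max\{d,\ceil{\varepsilon^{-1}},n_*(\nu)\}$ and $\tau=\Lambda n^\nu$. Suppose that no point $x_0$ is supplied, and that RGO calls with step size at most $\tau$ are available.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item With $C_\nu n^\nu$ independent draws from $\N(m,\tau I_d)$ and $C_\nu n^\nu$ RGO calls, one can sample $\pi$ within TV distance $\varepsilon$.
\item Given one draw $X\sim\pi$ and an integer $q\le n^2$, one can use $C_\nu qn^\nu$ RGO calls to generate $A_1,\dots,A_q$ such that the law of $(X,A_1,\dots,A_q)$ is within TV distance $\varepsilon$ of $\pi\otimes\N(m,\tau I_d)^{\otimes q}$.
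\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:equivalence}. Composing (b) with (a), a single sample of any log-concave law can be turned into a second, nearly independent sample with subpolynomially many RGO calls.

\section{Conclusions and Discussions}
Once the barycenter is known, a covariance bound is as useful as strong convexity or LSI for the dimension dependence of log-concave sampling, up to subpolynomial factors. For convex potentials, this removes the initialization cost that separates the PI guarantee of~\cite{guo} from their LSI guarantee.

These are query bounds, and the constants $C_\nu$ grow very quickly as $\nu\to0$. Several questions remain. The linear dependence on $\kappa$ comes only from the implementation of the RGO, so a faster strongly log-concave sampler, combined with accelerated mode finding, would improve it. We have not shown that the linear dependence on $R$ is optimal, and our dependence on the accuracy is $\varepsilon^{-\nu}$ rather than polylogarithmic. Finally, the lower bounds of~\cite{zhou,zou} concern gradient queries, so Theorem~\ref{thm:reduction} might hold with polylogarithmic factors.

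\paragraph{AI usage.}
This paper, including its proofs, was written by Claude, an AI system. It has not been refereed or formally verified.

\clearpage
\appendix

\section{Related Work}\label{app:related}
The closest results are those of~\cite{guo}, described in the introduction. Zou and Wang~\cite{zou} sharpened the subpolynomial factor to $\exp((\log d)^{1/2+o(1)})$ and proved a lower bound of the same form. Under PI, they too assume a warm start. For log-concave laws with subgaussian marginals, the LSI of~\cite{openailsi} can be combined with~\cite{guo}. The subgaussian parameter then takes the place of the covariance, and it is infinite for exponential tails.

Without such an assumption, the standard route from a cold start is regularization or annealing. For isotropic $\pi$, the variance of $\norm X^2$ is $\widetilde O(d)$. At fixed accuracy one may therefore add a quadratic of curvature $\widetilde\Theta(d^{-1/2})$ to $V$, and Proposition~\ref{prop:known}(d) gives $d^{1/2+o(1)}$ queries for $\beta=O(1)$. Gaussian cooling~\cite{cousins,kook}, developed for membership and evaluation oracles, passes through polynomially many intermediate laws.

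Several of our ingredients are borrowed. Split norms, the cumulant bound in Lemma~\ref{lem:cumulants}, dimension-controlled derivatives of a probability flow, and the recursive evaluation of means with Gaussian noise all come from~\cite{openai}, where they are developed for near-quadratic potentials. Independent copies of a noisy center are also used in~\cite{zou}. For collocation and Picard iteration in sampling, see~\cite{lsv,cloud}. Alternating a probability flow with fresh noise is known as restart sampling~\cite{restart}. The quadrature identity in Proposition~\ref{prop:contraction} is the classical proof of nonlinear stability of Gauss methods~\cite{butcher,wanner}. Lemma~\ref{lem:covariance} is a standard estimate in stochastic localization~\cite{eldan,kl}, and the Harnack inequality in Appendix~\ref{app:shift} follows the shifting argument of~\cite{ac}.

Pulling a nonexpansive iteration toward an anchor goes back to Halpern~\cite{halpern}. Used directly, this would shrink the whole distribution and bias it. To our knowledge, the new points here are to pull on the extrapolated mean $B$ instead, and the inequality \eqref{eq:dichotomy}, which shows that this is enough.

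\section{Auxiliary estimates and regularity of the flow}

\subsection{Proof of Lemma~\ref{lem:tilts}}\label{app:tilts}
Part (i) follows by differentiating under the integral and applying the Brascamp--Lieb inequality.

For the first bound in (ii), suppose first that $\nabla V$ is Lipschitz. Run the Langevin diffusions of the two tilts from the same point with the same Brownian motion. By $\lambda$-strong convexity, their distance never exceeds $\norm{\theta-\theta'}/\lambda$. A subsequential limit of their joint law as time tends to infinity is the required coupling. For general $V$, use its Moreau envelopes and take a weak limit of the couplings. For the second bound, the KL divergence between the tilts is a Bregman divergence of the log-partition function. By (i) it is at most $\norm{\theta-\theta'}^2/2$, and Pinsker's inequality applies.

Part (iii) holds because $\pi_{\theta+y,\lambda+1}$ is the conditional law of $X$ given $X+G=y$. \qed

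\subsection{Cumulants of the posterior}
Let $T$ be a tensor of order at least two. Dividing its slots into two nonempty groups turns $T$ into a matrix, called a flattening. The \emph{split norm} $\spl T$ is the largest operator norm of a flattening. We use two of its properties.

First, contracting one slot with a unit vector does not increase the split norm. If only one slot remains, the same bound holds for the Euclidean norm.

Second, let $T\cdot S$ denote the contraction of one slot of $T$ with one slot of $S$, both of order at least two. Then
\begin{equation}\label{eq:product}
 \spl{T\cdot S}\le\spl T\,\spl S.
\end{equation}
Indeed, in any flattening of $T\cdot S$, some free slot of $T$ and some free slot of $S$ lie in opposite groups. After transposing, we may assume that the former is a row slot and the latter a column slot. The matrix then factors as $(T'\otimes I)(I\otimes S')$. Here $T'$ is a flattening of $T$ with the contracted slot among the columns, and $S'$ is a flattening of $S$ with the contracted slot among the rows.

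\begin{lemma}[Cumulant bound \cite{openai}]\label{lem:cumulants}
For $j\ge2$, the $j$th cumulant tensor $\Gamma_j$ of a log-concave law $\mu$ satisfies $\spl{\Gamma_j}\le C_j\,\CP(\mu)^{j/2}$.
\end{lemma}
\begin{proof}
Let $\mathcal L$ be the logarithmic Laplace transform of $\mu$, and put $H_a(x)=\nabla_\theta^a\e^{\ip\theta x-\mathcal L(\theta)}|_{\theta=0}$. Then $H_0=1$ and $\E H_a=0$ for $a\ge1$. For a symmetric tensor $T$ of order $a$ with slices $T_i$, we have $\partial_i\ip T{H_a}=a\ip{T_i}{H_{a-1}}$. Applying PI $a$ times gives $\E\ip T{H_a}^2\le(a!)^2\CP^a\norm T_{\mathrm F}^2$. Hence, for $a,a'\ge1$, the matrix $\E[H_a\otimes H_{a'}]$ has operator norm at most $a!\,a'!\,\CP^{(a+a')/2}$.

These matrices have generating function $\exp(\mathcal L(\theta+\theta')-\mathcal L(\theta)-\mathcal L(\theta'))$. So $\E[H_a\otimes H_{a'}]$ is a sum of tensor products of cumulants, indexed by the partitions of the slots in which every block meets both groups. The one-block partition gives the $(a,a')$ flattening of $\Gamma_{a+a'}$. Every other partition gives a Kronecker product of flattenings of lower cumulants. Induction on $a+a'$ finishes the proof.
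\end{proof}

For the rest of this appendix, $\mu$, $\gamma$ and $n$ are as in Proposition~\ref{prop:flow}, and $0<s\le n^{-\gamma}$. Constants may depend on $\gamma$. Let $\Gamma_j=\Gamma_j(s,z)$ be the $j$th cumulant of $X$ given $Z_s=z$. Thus $\Gamma_1=v$, and we write $A=\Gamma_2\preceq s^{-2}I_d$. The posterior is log-concave, so Lemma~\ref{lem:cumulants} and Proposition~\ref{prop:known}(a) give
\begin{equation}\label{eq:cumulants}
 \spl{\Gamma_j}\le C_j\bigl(\log n\,\norm A_\op\bigr)^{j/2},\qquad j\ge2.
\end{equation}

\begin{lemma}[Posterior covariance]\label{lem:covariance}
For each fixed $q$, $\E\norm{A(s,Z_s)}_\op^q\le C$ uniformly in $s$.
\end{lemma}
\begin{proof}
Let $A_t$ be the covariance of $X$ given $tX+W_t$, where $W$ is an independent Brownian motion. Then $A_0\preceq I_d$, and $A_{s^2}$ has the law of $A(s,Z_s)$. The equation of stochastic localization~\cite{eldan,kl} is
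\[
 \d A_t=\sum_iH_{t,i}\,\d\widetilde W_{t,i}-A_t^2\,\d t,
\]
where $\widetilde W$ is a Brownian motion and the $H_{t,i}$ are the slices of the third posterior cumulant. Let $t_*$ be the first time that $\norm{A_t}_\op=2$. Before $t_*$, \eqref{eq:cumulants} gives $\norm{\sum_iH_{t,i}^2}_\op\le L:=C\log^3n$.

The second derivative of $A\mapsto\tr\e^A$ in a symmetric direction $H$ is at most $\tr(\e^AH^2)$. For $u>0$, It\^o's formula therefore gives $\E\tr\exp(uA_{t\wedge t_*})\le d\exp(u+u^2Lt/2)$. Taking $u=1/(Lt)$ yields $\mathbb P(t_*\le t)\le d\,\e^{-1/(2Lt)}$. Consequently,
\[
 \E\norm{A(s,Z_s)}_\op^q\le2^q+s^{-2q}\,n\exp\Bigl(-\frac1{Cs^2\log^3n}\Bigr).
\]
The last term is bounded, since $2\le n\le s^{-1/\gamma}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:flow}}\label{app:flow}
\emph{Differentiation rules.}
Let $U=-\log p_s$. Then $\nabla U=z-sv=\E[G\mid Z_s=z]$ and $\nabla^2U=I_d-s^2A$. In particular, $\norm{\nabla U}$ has $L^q(p_s)$ norm at most $C_q\sqrt d$. Let $D=\partial_s+v\cdot\nabla$ be the derivative along the flow. For a tensor field $T$ with a marked slot $i$, put $\nabla^*T=\sum_i(\partial_iU\,T_i-\partial_iT_i)$. We have
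\begin{align}
 \nabla\Gamma_j&=s\Gamma_{j+1},&
 \nabla\nabla^*T&=\nabla^*\nabla T+T-s^2A\cdot T,\label{eq:grad-rules}\\
 D\Gamma_j&=\nabla^*\Gamma_{j+1}-s\sum_{\emptyset\ne I\subsetneq\{1,\dots,j\}}\Gamma_{|I|+1}\cdot\Gamma_{j-|I|+1},&
 D\nabla^*T&=\nabla^*(DT-sA\cdot T).\label{eq:D-rules}
\end{align}
Here $A$ acts on the marked slot. In the last two terms of \eqref{eq:grad-rules}, that slot becomes the derivative slot. In the sum, the first factor carries the free slots in $I$ and the second carries the others.

The rules \eqref{eq:grad-rules} follow by direct differentiation. For the first rule in \eqref{eq:D-rules}, write $\Gamma_j=\nabla_\theta^j\mathcal L(sz,s^2)$, where $\mathcal L(\theta,\lambda)=\log\E_\mu\e^{\ip\theta X-\lambda\norm X^2/2}$. This function satisfies $2\partial_\lambda\mathcal L=-\Delta_\theta\mathcal L-\norm{\nabla_\theta\mathcal L}^2$, and $D(sz)=z+sv$. Hence
\[
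 D\Gamma_j=\Gamma_{j+1}\cdot(z+sv)-s\nabla_\theta^j\Delta_\theta\mathcal L-s\nabla_\theta^j\norm{\nabla_\theta\mathcal L}^2.
\]
The middle term is $-\operatorname{div}_z\Gamma_{j+1}$. In the Leibniz expansion of the last term, the empty and full sets $I$ contribute $-2s\Gamma_{j+1}\cdot v$, which gives the rule. For the second rule, use $D\partial_i=\partial_iD-s\sum_kA_{ik}\partial_k$, the continuity equation in the form $DU=s\tr A$, and the symmetry $\partial_i\tr A=\sum_k\partial_kA_{ki}$.

\emph{A class closed under differentiation.}
A \emph{term} is an expression built from the $\Gamma_j$, $j\ge2$, by three rules: permuting slots, forming $T\cdot S$ from two terms, and applying $\nabla^*$ to a term of order at least three. Every term has order at least two. Let $\T_r$ consist of the linear combinations of terms of equal order in which $\nabla^*$ occurs at most $r$ times, with fixed polynomials in $s$ as coefficients. Put $\T_{-1}=\{0\}$. By \eqref{eq:grad-rules}, \eqref{eq:D-rules} and the product rule,
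\begin{equation}\label{eq:closure}
 \nabla\T_r\subset s\T_r+\T_{r-1},\qquad D\T_r\subset\T_{r+1},\qquad \nabla^j\T_r\subset s^{j-r}\T_r\quad(j\ge r).
\end{equation}
For fixed $s$, these fields grow at most polynomially in $z$, while $p_s$ has exponential tails. So all their moments are finite, and $\E_{p_s}\nabla^*T=0$.

Write $T\prec a$ if, for all fixed $q<\infty$ and $\zeta>0$, the $L^q(p_s)$ norm of $\spl T$ is at most $Cn^\zeta a$. The constant may depend on $q,\zeta,\gamma$ and the expression defining $T$, but not on $s,d,n$ or $\mu$. By \eqref{eq:cumulants} and Lemma~\ref{lem:covariance}, $\Gamma_j\prec1$. By \eqref{eq:product} and H\"older's inequality, these bounds multiply under contraction.

\emph{A crude bound.}
A trace over two slots is a sum of $d$ contractions with unit vectors, so
\begin{equation}\label{eq:crude}
 \spl{\nabla^*S}\le\norm{\nabla U}\,\spl S+d\,\spl{\nabla S}.
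\end{equation}
If $S\in\T_{r-1}$, then $\nabla S\in\T_{r-1}$. Induction on $r$ therefore gives $T\prec n^r$ for all $T\in\T_r$.

\emph{Removing the dimension.}
Let $F$ be a tensor field of order $j$. Apply Proposition~\ref{prop:known}(c) to $\bigl(\begin{smallmatrix}0&F'\\F'^{\mathrm T}&0\end{smallmatrix}\bigr)$ for each flattening $F'$ of $F$. The matrices $\sum_i\partial_iF'\,\partial_iF'^{\mathrm T}$ and $\sum_i\partial_iF'^{\mathrm T}\partial_iF'$ have operator norm at most $\spl{\nabla F}^2$. Also, $p_s$ is log-concave with covariance at most $2I_d$, so $\CP(p_s)\le C\log n$. We obtain
\[
 \bigl\lVert\spl{F-\E F}\bigr\rVert_{L^{2q}}\le C_{j,q}\sqrt{\log n}\;n^{j/(2q)}\bigl\lVert\spl{\nabla F}\bigr\rVert_{L^{2q}}.
\]
Since $q$ can be taken arbitrarily large,
\begin{equation}\label{eq:descent}
 \E F\prec1\ \text{ and }\ \nabla F\prec1\qquad\Longrightarrow\qquad F\prec1.
\end{equation}

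We now prove by induction on $r$ that $T\prec1$ for all $T\in\T_r$. The case $r=0$ is known. Since the bounds multiply, it suffices to treat $T=\nabla^*S$ with $S\in\T_{r-1}$. By \eqref{eq:grad-rules}, for every $j\ge0$ we have $\nabla^jT-\nabla^*\nabla^jS\in\T_{r-1}$. The field $\nabla^*\nabla^jS$ has mean zero, so the induction hypothesis gives $\E\nabla^jT\prec1$. For $j_0=r+\ceil{r/\gamma}$, \eqref{eq:closure} and the crude bound give
\[
 \nabla^{j_0}T\prec n^{-\gamma(j_0-r)}n^r\le1.
\]
Applying \eqref{eq:descent} to $\nabla^{j_0-1}T,\dots,\nabla T,T$ in turn yields $T\prec1$.

\emph{Conclusion.}
By \eqref{eq:D-rules}, $D^kv=\nabla^*T_k$ for $k\ge1$, where $T_1=A$ and $T_{k+1}=DT_k-sA\cdot T_k$. Each $T_k$ is a matrix field in $\T_{k-1}$. Inequality \eqref{eq:crude} holds for it with the Euclidean norm on the left. Hence $z^{(k+1)}(s)=(D^kv)(s,z(s))$ has $L^2$ norm at most $Cn^2$.

By Minkowski's inequality, $z$ and all its derivatives are then Lipschitz maps $(0,n^{-\gamma}]\to L^2$, so $z$ extends smoothly to $s=0$. The law of $z(0)$ is $\lim p_s=\N(0,I_d)$. Finally, $\E\dot z(s)=\E_\mu X$ and $\nabla v=sA$, so PI gives $\Ltwo{\dot z(s)-\E_\mu X}^2\le Cs^2d\log n$. This tends to zero with $s$. \qed

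\section{Proofs for the implementation}\label{app:means}

\subsection{Nested means}
\begin{lemma}[Noisy fixed-point iteration]\label{lem:nested}
Suppose Proposition~\ref{prop:mean} holds for some $k$, and fix integers $p,L\ge1$. For $i,j\le p$, let the vectors $\varphi_j,u_j^{(0)}$, the numbers $\lambda_j\ge1$, and the scalars $\alpha_{ji}$ be known, with $|\alpha_{ji}|\le Cb^4$. Define
\begin{equation}\label{eq:picard}
 u_j^{(l+1)}=M\Bigl(\theta+\varphi_j+\sum_i\alpha_{ji}u_i^{(l)},\ \lambda_j\Bigr).
\end{equation}
Given a source for $\theta$ with variance at most $2^{-k-1}$ and error $e$, each $u_j^{(L)}$ has a source with variance $\sigma^2$ and error $C(e+b^kn^2)$. Each call takes at most $C(\log n)^C$ operations.
\end{lemma}
\begin{proof}
We use induction on $l$, starting from the known vectors $u_j^{(0)}$. Independent calls to the sources for $\theta$ and the $u_i^{(l)}$ give a source for the first argument in \eqref{eq:picard}. Its error is $C(e+b^kn^2)$, and its variance is at most
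\[
 2^{-k-1}+Cb^8\sigma^2\le2^{-k-1}+Cb^2\le2^{-k}.
\]
Proposition~\ref{prop:mean} now gives a source for $u_j^{(l+1)}$. Each of the $L$ levels multiplies the cost by at most $C(\log n)^C$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mean}}
Write $\mu=\pi_{\theta,\lambda}$, so that $\Cov(\mu)\preceq I_d$.

\emph{Sampling with a noisy tilt.}
Raise the variance of the source to $1$, and let $\widehat\theta_0,\widehat\theta_1,\dots$ be its outputs. Draw
\[
 X_0\sim\pi_{\widehat\theta_0,\lambda},\qquad X_{i+1}\sim\pi_{\widehat\theta_{i+1}+X_i,\ \lambda+1}.
\]
Let $d_i$ be the $W_2$ distance from the law of $X_i$ to $\mu$. Each $\widehat\theta_i$ can be coupled to $\theta+G$ with $L^2$ error at most $e$. Lemma~\ref{lem:tilts}(ii) and (iii) then give $d_0\le\sqrt d+e$ and $d_{i+1}\le(d_i+e)/2$. Hence
\begin{equation}\label{eq:inner}
 d_i\le e+2^{-i}\sqrt d.
\end{equation}

For $k=0$, return $X_0+\sigma G$. Its error is at most $e+2\sqrt d$. We now assume the proposition for $k$ and prove it for $k+1$, so the input variance is at most $2^{-k-1}$.

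\emph{A map from one observation to a Gaussian.}
Let $z$ be the probability flow of $\mu$. It solves $\dot z(s)=M(\theta+sz(s),\lambda+s^2)$. Proposition~\ref{prop:flow} applies on $[0,b^2]$, and $\dot z(0)=M(\theta,\lambda)$. Put $Z=z(b^3)$, which has the law of $G+b^3X$ with $X\sim\mu$.

Let $p=k+2$ and $s_j=b^2j/p$ for $1\le j\le p$, and let $\bar L_j$ be the Lagrange polynomials of these nodes. We write $\approx$ for equality up to an $L^2$ error $Cb^{2p}n^2$. The interpolation remainder gives $\dot z(s)\approx\sum_j\bar L_j(s)\dot z(s_j)$, uniformly on $[0,b^2]$. Integrating,
\begin{align}
 s_jz(s_j)&\approx s_jZ+\sum_i\alpha_{ji}\dot z(s_i),&
 \alpha_{ji}&=s_j\int_{b^3}^{s_j}\bar L_i(s)\,\d s,\label{eq:inner-stage}\\
 M(\theta,\lambda)+b^{-3}z(0)&\approx b^{-3}Z-\sum_j\bar w_j\dot z(s_j),&
 \bar w_j&=b^{-3}\int_0^{b^3}\bigl(\bar L_j(s)-\bar L_j(0)\bigr)\d s.\label{eq:inner-output}
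\end{align}
The second line uses $Z=z(0)+b^3\dot z(0)+\int_0^{b^3}(\dot z(s)-\dot z(0))\,\d s$. On $[0,b^2]$ we have $|\bar L_j|\le C$ and $|\bar L_j'|\le Cb^{-2}$. Therefore
\[
 |\alpha_{ji}|\le Cb^4,\qquad |\bar w_j|\le Cb.
\]
The bound on $\bar w_j$ is what improves the error from one level to the next.

For $x\in\R^d$, define $u_j^{(l)}(x)$ by \eqref{eq:picard} with $\varphi_j=s_jx$, $\lambda_j=\lambda+s_j^2$ and $u_j^{(0)}=b^{-3}x$. Set
\[
 F(x)=b^{-3}x-\sum_j\bar w_ju_j^{(p)}(x).
\]
The map $M$ is $1$-Lipschitz in its first argument. By induction each $u_j^{(l)}$ is $b^{-3}$-Lipschitz, and so $F$ is $2b^{-3}$-Lipschitz.

Let $f_l=\max_j\Ltwo{u_j^{(l)}(Z)-\dot z(s_j)}$. Both $b^{-3}Z$ and $\dot z(s_j)$ are within $Cb^{-3}\sqrt d$ of $M(\theta,\lambda)$ in $L^2$, so $f_0\le Cb^{-3}\sqrt d$. By \eqref{eq:inner-stage}, $f_{l+1}\le Cb^4f_l+Cb^{2p}n^2$. Since $4p-3\ge2p$, we get $f_p\le Cb^{2p}n^2$. Now \eqref{eq:inner-output} and $z(0)\sim\N(0,I_d)$ show that
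\begin{equation}\label{eq:gaussianized}
 F(Z)\approx M(\theta,\lambda)+b^{-3}z(0)\sim\N(M(\theta,\lambda),b^{-6}I_d).
\end{equation}

\emph{The source.}
One call consists of the following two steps.
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Run the chain $X_i$ for $\ceil{\log_2(n/b^{k+1})}\le C\log n$ steps. Call the result $\widehat X$, and set $\widehat Z=G+b^3\widehat X$.
\item With $\widehat Z$ now known, use Lemma~\ref{lem:nested} and fresh calls to the input source to build a source for $F(\widehat Z)$. Its variance is $\sigma^2\sum_j\bar w_j^2\le Cb^{-4}\le b^{-6}$. Raise the variance to $b^{-6}$ and return one draw.
\end{enumerate}
Given $\widehat Z$, the output law is within $W_2$ distance $Cb(e+b^kn^2)$ of $\N(F(\widehat Z),b^{-6}I_d)$. By \eqref{eq:inner} and the Lipschitz bound on $F$, the laws of $F(\widehat Z)$ and $F(Z)$ are within $2(e+b^{k+1})$. Together with \eqref{eq:gaussianized}, this puts the output law within $C(e+b^{k+1}n^2)$ of $\N(M(\theta,\lambda),2b^{-6}I_d)$. The cost is $C(\log n)^C$ operations. \qed

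\subsection{Proof of Proposition~\ref{prop:step}}
Write $u_j=u_j(y)$, and let $\mathsf A$ be the matrix with entries $\eta a_{ji}/r_i$. Substitute $g_{r_i}(y_i)=(y_i-y)-(u_i-y)$ into \eqref{eq:stages} and solve for the $y_j-y$. This gives
\[
 y_j=y+\sum_i\alpha'_{ji}(u_i-y),\qquad \alpha'=(I_\ell+\mathsf A)^{-1}\mathsf A,\qquad|\alpha'_{ji}|\le C\eta.
\]
Thus $\Phi(y)-y$ is a combination of the $u_j-y$ with coefficients of size at most $C\eta$. Also, $B(y)=y+\sum_{j\le K}w_j(u_j-y)$ and $\rho|w_j|\le C\eta$. This proves \eqref{eq:affine}.

The $u_j$ form a fixed point of the iteration
\[
 u_j^{(l+1)}=M\Bigl(r_j^2\Bigl[y+\sum_i\alpha'_{ji}(u_i^{(l)}-y)\Bigr],\ r_j^2\Bigr),
\]
which is a $C\eta$-contraction by Lemma~\ref{lem:tilts}(i). Start it from $u_j^{(0)}=y$. The first increments are $-g_{r_j}(y)$. Since $g_r$ is $1$-Lipschitz and has mean zero under $\Pi_r$, we have $\norm{g_r(y)}\le\norm{y-m}+2\sqrt d$. Consequently,
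\[
 \norm{u_j^{(\ell)}-u_j}\le C\eta^\ell\bigl(\norm{y-m}+\sqrt d\bigr).
\]
The iteration has the form \eqref{eq:picard} with $\theta=0$, and $\eta\le b^4$. Apply Lemma~\ref{lem:nested} with $k=8\ell$, for which $b^k=\eta^\ell$. It gives a source for $u_j^{(\ell)}$ with error $C\eta^\ell n^2$. By \eqref{eq:margins}, this is a source for $u_j$ with the stated error. \qed

\section{Proofs for the initialization results}

\subsection{Proof of Lemma~\ref{lem:shift}}\label{app:shift}
Write $P=P_1$. By Lemma~\ref{lem:tilts}(ii), $W_\infty(P(x),P(x'))\le\norm{x-x'}$. We claim that, for bounded $f$ and $j\ge1$,
\begin{equation}\label{eq:harnack}
 (P^jf(x))^2\le\e^{\norm{x-x'}^2/j}\,P^j(f^2)(x').
\end{equation}
For $j=1$, this follows from Cauchy--Schwarz and the identity $1+\chi^2(\N(x,I_d)\Vert\N(x',I_d))=\e^{\norm{x-x'}^2}$. For $j>1$, put $a=\norm{x-x'}$ and $x''=x+(x'-x)/j$. The case $j=1$ gives
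\[
 (P^jf(x))^2\le\e^{a^2/j^2}P\bigl((P^{j-1}f)^2\bigr)(x'').
\]
Couple $P(x'')$ and $P(x')$ within distance $a(j-1)/j$, and apply the induction hypothesis to the coupled points. This contributes the factor $\e^{a^2(j-1)/j^2}$ and proves \eqref{eq:harnack}.

For a Borel set $E$, let $f=P^J(\mathbf 1_E-\pi(E))$, so that $|f|\le1$. Apply Proposition~\ref{prop:known}(b) to the law with density $1+\mathbf 1_E-\pi(E)$ relative to $\pi$. By reversibility, it gives $\E_\pi f^2\le4^{-J}$. If $\norm{x-x'}\le J$, then \eqref{eq:harnack} gives
\[
 |P^Jf(x)|\le\psi(x'):=\min\bigl\{1,\ \e^{J/2}\bigl(P^J(f^2)(x')\bigr)^{1/2}\bigr\}.
\]
Integrating over a coupling of $\xi$ and $\xi'$, and using $0\le\psi\le1$,
\[
 |\xi P^{2J}(E)-\pi(E)|\le\E_{\xi'}\psi\le\TV(\xi',\pi)+\E_\pi\psi\le\TV(\xi',\pi)+\e^{J/2}2^{-J}.
\]
Taking the supremum over $E$ proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:equivalence}}\label{app:equivalence}
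Rescale by $\delta/\sqrt\Lambda$, so that $\tau$ becomes $1$. No translation is needed, because the propositions of Section~\ref{sec:chain} do not use the bound on $\norm m$.

For (a), the supplied draws form a source for $m$ with variance $1$ and error zero. Use it for the anchor $c=m$ in \eqref{eq:affine}. This adds $\rho^2\le h/2$ to the variance, so the total can still be raised to $h$, and \eqref{eq:row} still holds. Start the chain at one further draw $Y_0$, for which $\Ltwo{Y_0-m}=\sqrt d$. Applying \eqref{eq:transfer} conditionally on $Y_0$ shows that the law of $Y_N$ is within $W_2$ distance $Cn^{-4}$ of $\Pi_1$. By Lemma~\ref{lem:tilts}(ii), a draw from $\pi_{Y_N,1}$ has TV error at most $Cn^{-4}\le\varepsilon$.

For (b), put $Y=X+G\sim\Pi_1$ and condition on $(X,Y)$. By \eqref{eq:maps} and Proposition~\ref{prop:step}, $B(Y)$ has a source with variance $C\eta^{2-2K}\sigma^2\le1/(2\rho)$ and error $Cn^{-6}(\norm{Y-m}+n^2)$. Average $\ceil{1/\rho}$ calls and raise the variance to $1/2$. The result is a source for $m$ with variance $1/2$ and error
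\[
 e(Y)=Cn^{-6}(\norm{Y-m}+n^2)+\norm{B(Y)-m}.
\]
Proposition~\ref{prop:consistency} gives $\E e(Y)\le Cn^{-4}$. Let $A_i$ be an output of this source plus independent $\N(0,I_d/2)$ noise. Since $\TV(\N(a,I_d/2),\N(a',I_d/2))\le\norm{a-a'}$, the conditional law of $A_i$ is within TV distance $e(Y)$ of $\N(m,I_d)$. The $A_i$ are conditionally independent, so the total error is at most $q\,\E e(Y)\le Cn^{-2}\le\varepsilon$. Each $A_i$ costs $C\rho^{-1}(\log n)^C\le Cn^\nu$ RGO calls. \qed

\section{Deterministic gradient-query accounting}\label{app:gradient}
We prove Theorem~\ref{thm:gradient}. Take the least admissible $n$ that is also at least $\kappa$. In the normalized coordinates, $\nabla V$ is $\widetilde\beta$-Lipschitz with $\widetilde\beta=\kappa n^\nu\in[1,n^2]$. With exact RGO calls, Algorithm~\ref{alg:main} has error at most $Cn^{-4}$ by \eqref{eq:final}, and it makes at most $Cn^\nu+8R\le Cn$ calls.

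\emph{Size of the tilts.}
A very crude bound suffices. The weight $\e^{-\lambda\norm x^2/2}$ decreases in $\norm x$, so
\[
 \E_{\pi_{0,\lambda}}\norm X^2\le\E_\pi\norm X^2\le R^2+d\le2n^2.
\]
By Lemma~\ref{lem:tilts}(ii), a draw from $\pi_{\theta,\lambda}$ has conditional $L^2$ norm at most $\norm\theta+2n$. Consider the maximum of $n$ and the $L^2$ norms of all stored vectors. Each of the at most $Cn^\nu$ operations before the last loop multiplies it by at most $Cn$. Each step of the last loop adds at most $3n$. It therefore never exceeds $\exp(Cn^\nu\log n)$.

By Markov's inequality and a union bound, with probability at least $1-n^{-3}$ every RGO call has $\norm\theta\le\exp(n^{2\nu})$. We modify the algorithm to stop and return $x_0$ if a larger tilt occurs. This adds at most $n^{-3}$ to the error.

\emph{One RGO call.}
The potential $W(x)=V(x)-\ip\theta x+\lambda\norm x^2/2$ is $\lambda$-strongly convex and $(\widetilde\beta+\lambda)$-smooth. Its condition number is at most $2\widetilde\beta$. Since $\E_\pi\nabla V=0$,
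\[
 \norm{\nabla W(0)}\le\norm\theta+\widetilde\beta\,\E_\pi\norm X\le\exp(n^{2\nu})+2n^3.
\]
A gradient step of size $1/(\widetilde\beta+\lambda)$ multiplies $\norm{\nabla W}$ by at most $1-1/(2\widetilde\beta)$. After $C\widetilde\beta n^{2\nu}$ steps from the origin, we reach a point where $\norm{\nabla W}\le1$. From that point, Proposition~\ref{prop:known}(d) samples $\pi_{\theta,\lambda}$ within TV distance $n^{-3}$ using $C\widetilde\beta n^{3\nu}$ gradient queries.

\emph{Total.}
Replace the exact RGO calls by these samplers, one at a time. The output law changes by at most $Cn\cdot n^{-3}$ in TV, so the final error is at most $Cn^{-2}\le\varepsilon$. On every execution, the number of gradient queries is at most
\[
 C(n^\nu+R)\,\kappa n^{4\nu}\le C\kappa(1+R)\,n^{5\nu}.
\]
Since $n\le C(d+\kappa+R+\varepsilon^{-1})$, running the construction with $\nu/5$ in place of $\nu$ proves the theorem. \qed

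\end{document}
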